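\documentclass{article}
\usepackage{geometry}
\newgeometry{textwidth=14cm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\begin{document}
\title{Aircraft Landing Problem:\\ A Log-Star Approximation for Allocating a Given Landing Sequence to Runways under Separable Separation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the aircraft landing problem on several independent runways when a landing sequence is given and every runway must respect it. Time windows and earliness and tardiness rates are arbitrary. Suppose that the aircraft can be landed on $R$ runways, and that each separation time is the sum of a term for the leader and a term for the follower. We give a randomized algorithm that runs in expected polynomial time, meets all constraints exactly, uses $O(R\log^*R)$ runways, and pays no more than the optimal penalty for $R$ runways. In particular, fixed-order machine minimization with arbitrary release times and deadlines has an $O(\log^*\mathrm{OPT})$-approximation. The best published ratio we know of is $O(\log N)$ for $N$ jobs with a common release time. For arbitrary positive separation times we obtain the same penalty with $O(\kappa R)$ runways for $\kappa$ aircraft classes, and with $O(\rho R)$ runways when all separations are within a factor $\rho$. Hardness results show that additional runways cannot be avoided.
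\end{abstract}

\section{Introduction}
An airport with several runways has to decide where and when each arriving aircraft lands. An aircraft has a time window, pays a penalty for missing its target time, and must keep a safety distance from those ahead of it on its runway. Many methods for this aircraft landing problem (ALP) search over landing sequences and call a subroutine that turns a sequence into a schedule. On one runway this subroutine is a linear program. Awasthi, Kramer and L\"assig~\cite{akl} gave a combinatorial algorithm for it when only consecutive aircraft constrain each other. For several runways they distribute the sequence greedily and then optimize each runway separately. They prove no guarantee for this step, and they leave general separation times to future work.

This work considers the problem that the greedy step is meant to solve: choose runways and landing times so that the aircraft on each runway land in the given order. Even feasibility is NP-hard, so the penalty cannot be approximated without additional runways. We ask how many runways suffice to match the best penalty possible on $R$ runways.
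\begin{itemize}
\item If each separation time is the sum of a leader term and a follower term, $O(R\log^*R)$ runways suffice (Theorem~\ref{main}). This case contains fixed-order scheduling with arbitrary processing times, release times and deadlines.
\item For arbitrary positive separation times, with no triangle inequality, $O(\min\{\kappa,\rho\}R)$ runways suffice (Theorem~\ref{general}). Here $\kappa$ is the number of aircraft classes and $\rho$ is the ratio of the largest to the smallest separation.
\item A factor below $3/2$ is NP-hard in the first case. In the second, no factor $\kappa^{1-\varepsilon}$ or $\rho^{1-\varepsilon}$ is possible unless $\mathrm{NP}=\mathrm{ZPP}$ (Proposition~\ref{hard}).
\end{itemize}
Randomness affects the run-time of the algorithms but not their guarantees. The constants are large, and we make no claim of practical speed.

The main step is the rounding of a fractional schedule. The difficulty is that separation times of unboundedly many magnitudes can each cause a rounding error at the same moment. We use the given order to move a small, carefully chosen set of aircraft into idle periods. Among $M$ fractional runways the remaining errors can then be controlled at a resolution of $\log^3M$ runways. Iterating this gives $\log^*R$ levels.

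\section{Related Work}
In 1988, Garey \emph{et al.}~\cite{gtw} showed how to time a fixed job sequence on one machine against earliness and tardiness penalties. Ernst \emph{et al.}~\cite{eks} developed a simplex method for landing times in 1999, and Beasley \emph{et al.}~\cite{bksa} published the standard mixed-integer model of the ALP in 2000. Pinol and Beasley~\cite{pb} applied population heuristics to several runways in 2006. After the work of Awasthi \emph{et al.}~\cite{akl} in 2013, Faye~\cite{faye} gave a quadratic algorithm for timing a fixed sequence in 2018.

In 2019, Bosman \emph{et al.}~\cite{bosman} studied parallel machines that must all obey one order, and gave a constant-factor approximation for weighted completion time. The closest work to ours is that of Berger \emph{et al.}~\cite{brs} from 2024. They minimize the number of machines for a fixed order, deadlines and a common release time. They obtain a factor $2$ for several special orders and $O(\log N)$ in general. Without a fixed order, Chuzhoy \emph{et al.}~\cite{cgkn} obtained $O(\sqrt{\log N/\log\log N})$; see~\cite{cube} for a recent improvement. Those schedules need not respect a given sequence.

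We borrow several tools: chain decompositions~\cite{dilworth}, grouping into consecutive blocks and removing an extreme block~\cite{fl,st}, filtering~\cite{lv}, and approximate separation~\cite{jms}. Lemma~\ref{select} is a form of the local lemma of Moser and Tardos~\cite{mt} and of Harris and Srinivasan~\cite{hs}, proved by the erasing argument of~\cite{gkm}.

\section{Problem Formulation}
The aircraft are numbered $1,\dots,N$ in the order of the given sequence. All data are integers, encoded in binary. Let

\medskip\noindent
$E_j\le T_j\le L_j$ = the earliest, target and latest landing times of aircraft $j$,\\
$g_j,h_j\ge0$ = its penalty rates for landing early and late,\\
$f_j(t)=g_j\max\{0,T_j-t\}+h_j\max\{0,t-T_j\}$ = its penalty at time $t$,\\
$S_{i,j}$ = the separation required if $i<j$ use the same runway.

\medskip
A \emph{schedule} gives each aircraft a runway and a time $t_j\in[E_j,L_j]$ such that
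\begin{equation}
t_j\ge t_i+S_{i,j}\qquad\text{whenever $i<j$ share a runway.}
\end{equation}
Aircraft on different runways do not constrain each other. We write $Z_R$ for the least total penalty on $R$ runways. For a fixed allocation these are difference constraints, so $Z_R$ is attained at integer times. Rounding all times down preserves feasibility.

The separation times are \emph{separable} if $S_{i,j}=u_i+v_j$ for given integers $u_j,v_j\ge0$ with $p_j:=u_j+v_j\ge1$. We assume this until Theorem~\ref{general}. Logarithms are to base two, and $\log^*$ is taken to be at least $1$.

\section{The Rounding Algorithm}\label{alg}
We first give the definitions and lemmas on which the algorithm rests.

\begin{Definition}
A \emph{slot} $a$ consists of an aircraft $j=j_a$ and the open interval $(b_a,e_a)=(t-v_j,t+u_j)$ for an integer $t\in[E_j,L_j]$. It has length $p_a=p_j$ and lies in $W_j=[E_j-v_j,L_j+u_j]$. Write $a\prec a'$ if $j_a<j_{a'}$ and $e_a\le b_{a'}$. A \emph{plan} is a chain in this order, that is, a schedule for some aircraft on one runway.

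A \emph{fractional schedule of width $m$}, for an integer $m\ge1$, is a list of plans with non-negative weights of sum $m$, in which the plans containing any one aircraft have weight $1$. The \emph{mass} $x_a$ is the weight of the plans containing $a$. Only slots of positive mass are considered.
\end{Definition}

We picture the aircraft index as horizontal and time as vertical, so ``above'' means later in time. A real number is \emph{generic} if it is not a multiple of $1/32$.

\begin{Definition}
A \emph{cut} is a non-increasing function $\varphi$ from the aircraft to the generic numbers. It \emph{meets} $a$ if $b_a<\varphi(j_a)<e_a$.
\end{Definition}

\begin{lemma}\label{cut}
A cut meets at most one slot of a plan. If every cut meets at most $n$ slots of a set of slots of distinct aircraft, then the set splits into $n$ plans.
\end{lemma}
\begin{proof}
The first claim is immediate. Let $a_1,a_2,\dots$ be an antichain, sorted by aircraft. Then $e_{a_i}\ge b_{a_k}+1$ for $k\ge i$. So the values $\varphi(j_{a_i})=\max_{k\ge i}b_{a_k}+1/64$ extend to a cut that meets the whole antichain. Dilworth's theorem~\cite{dilworth} gives the second claim.
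\end{proof}

\begin{lemma}\label{select}
Suppose the slots of each aircraft have total mass $1$. Let some non-empty sets of slots be \emph{forbidden}, and suppose every slot $a$ has \emph{load}
\[
\sum_{B\ni a\ \mathrm{forbidden}}2^{|B|}\prod_{a'\in B\setminus\{a\}}x_{a'}\le\tfrac12 .
\]
Repeat the following step while some aircraft has no slot. Draw a slot for the first such aircraft according to $x$. If a forbidden set is now entirely selected, choose one by a fixed rule and deselect its slots. The process ends after $O(N)$ expected steps, with no forbidden set selected.
\end{lemma}
\begin{proof}
A deselected set contains the slot just drawn, and no forbidden set remains selected after a step. Record the sets $B_1,\dots,B_n$ deselected in the first $n$ steps, allowing $B_i=\varnothing$. The sets $B_1,\dots,B_{i-1}$ determine the aircraft treated in step $i$. Hence the record and the final partial selection determine all draws.

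Summing over final selections, a record has probability at most $\prod_i\prod_{a\in B_i}x_a$. Also $\sum_i|B_i|\ge n-N$. For a given aircraft, the sum of $2^{|B|}\prod_{a\in B}x_a$ over forbidden sets involving it is at most $1/2$. So the probability of performing $n$ steps is at most $2^{N-n}(3/2)^n$.
\end{proof}

\subsection{Anchors and bands}
Fix a fractional schedule of width $m$. Choose an integer $\Omega$ such that every $W_j$, extended by $20p_j$ on both sides, lies in $(-\Omega,\Omega)$. The \emph{position} of a plan at $j$ is the start of its first slot with aircraft at least $j$, or $\Omega$ if there is none.

\begin{Definition}
For $1\le r\le8m$, the \emph{anchor} $\lambda_r(j)$ is the least $t$ such that the plans with position at most $t$ at $j$ have weight at least $r/8$. Put $\lambda_0=-\Omega$, and $\lambda_r=\Omega$ for $r>8m$.
\end{Definition}

Anchors are non-decreasing in both $r$ and $j$. In any statement about a slot $a$, they are evaluated at $j_a$.

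Let $\Delta_0$ be the least power of two above $8m$. If $\Delta_{d-1}\ge2^{12}$, let $\Delta_d$ be the least power of two that is at least $\log^3\Delta_{d-1}$. Otherwise put $\Delta_d=1$ and $D=d$, and stop. The sequence decreases, and $D=O(\log^*m)$. The anchors of \emph{level} $d$ are the $\lambda_r$ with $0\le r\le\Delta_0$ and $\Delta_d\mid r$.

Put $\delta=1/(700D)$. An aircraft is \emph{tight} if some point lies in slots of this aircraft of total mass at least $\delta$. Otherwise it is \emph{loose}.

\begin{lemma}\label{tight}
The tight aircraft can be scheduled on $O(mD)$ runways.
\end{lemma}
\begin{proof}
Among the slots through the point, choose a weighted median by start time. These slots have equal length, so each point of the chosen slot lies in slots of the same aircraft of mass at least $\delta/2$. A cut meets mass at most $m$, and therefore at most $2m/\delta$ chosen slots. Apply Lemma~\ref{cut}.
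\end{proof}

For a loose aircraft $j$, let $I_d$ be the smallest closed interval, possibly empty, that contains all level-$d$ anchors in $W_j$. The \emph{enlargement} of a slot is $[b_a-20p_a,e_a+20p_a]$. Discard a slot of $j$ if it starts outside $I_D$, or if its enlargement contains an endpoint of some $I_d$.

A closed interval containing positions of total weight at least $1/8$ contains an anchor. So the first rule discards mass at most $1/4$. A slot whose enlargement contains a given point contains one of $85$ multiples of $p_j/2$ determined by that point. So the second rule discards mass at most $170D\delta<1/4$. Rescale the remaining masses of each loose aircraft to sum to $1$. This at most doubles them. From now on, mass means rescaled mass.

The enlargement of a remaining slot lies in $I_D$. Let $d$ be least such that it lies in $I_d$. Then $d\ge1$, because $I_0$ is empty. The enlargement lies in $W_j$ and is disjoint from $I_{d-1}$, so it lies strictly between two consecutive anchors of level $d-1$. The slots with the same $d$ and the same two anchor indices form a \emph{band} of level $d$. For such a band put
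\begin{equation}\label{par}
M=\Delta_{d-1},\quad \Delta=\Delta_d,\quad K=M/\Delta,\quad \ell=\log M,\quad Q=100M .
\end{equation}
Note that $K\ell^3=O(M)$. The level-$d$ anchors divide the band into $K$ \emph{gaps}.

\begin{lemma}\label{band}
Every band has the following properties.
\begin{itemize}
\item[(B1)] Fix a gap and a generic $y$. The slots $a$ of the band that contain $y$, and for which $y$ lies in that gap at $j_a$, have mass at most $\Delta$. Hence the slots of the band through any point have mass at most $M$.
\item[(B2)] For every slot $a$ of the band, $W_{j_a}$ contains an anchor of the band below its enlargement and one above it.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G_j$ be the weight of the plans with position below $y$ at $j$. Before rescaling, the slots of $j$ through $y$ have mass at most $G_j-G_{j+1}$. While $y$ is in the gap, $G_j$ stays in an interval of length $\Delta/8$. Sum over the aircraft, and bound the contribution of the last one by $\delta$. After rescaling we get at most $2(\Delta/8+\delta)\le\Delta$. Summing over gaps gives the bound $M$ at generic points, and at all points since slots are open. Property (B2) holds because the enlargement lies in the interior of $I_d$.
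\end{proof}

\subsection{Hosts and trimming}
Fix a band. Divide each gap into $32$ equal \emph{strips}. From now on the anchors of the band are the strip boundaries $\nu_0\le\dots\le\nu_{32K}$. They are again non-decreasing in $j$. Strip $s$ is $(\nu_s,\nu_{s+1})$.

Some slots will be given a \emph{host}: a pair of anchors that lie in $W_{j_a}$ and are at least $10p_a$ apart. If a hosted slot is selected, its aircraft will be moved to a time between these anchors.

\begin{Definition}\label{epoch}
For a pair of anchors, divide the aircraft greedily into intervals called \emph{epochs}. If the pair has distance $w$ and midpoint $c$ at the start of an epoch, the epoch lasts as long as the midpoint is at most $c+w/8$. Its \emph{width} is $w$ and its \emph{home} is $[c,c+w/8]$.
\end{Definition}

During an epoch each anchor moves by at most $w/4$. So their distance stays in $[3w/4,5w/4]$, and the home stays between them. Successive homes are disjoint and increasing.

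\begin{Definition}
A slot is \emph{roomy} if at least a third of it lies in one strip. Its host is the gap containing that strip.
\end{Definition}

This gap has length at least $32p_a/3$, and it lies in $W_{j_a}$ by (B2).

Now let $a=(b,e)$, of length $p$, be a slot that is not roomy. It has anchors in its first and last thirds. Its \emph{top strip} is the $s$ with $\nu_s<e\le\nu_{s+1}$. Its \emph{base} is $\beta_a=\nu_s$, so that $\beta_a>e-p/3$.

\begin{Definition}
Such a slot is \emph{open} if there is no anchor in $[e+2p,e+Qp]$. If it is not open, it is \emph{pinned} when $\nu_{s+1}\le e+p$ and \emph{plain} otherwise.
\end{Definition}

We give each open slot a possible host and an anchor index $\alpha$. Let $\nu_\gamma$ be the last anchor that is at most $b-20p$, and let $\nu_r$ be the first anchor above $b$.

\medskip\noindent
\textbf{Case 1:} $\nu_\gamma\ge b-Qp$. The index interval $[\gamma,r]$ is the union of two intervals whose length is a power of two. One of them gives a pair at distance at least $(\nu_r-\nu_\gamma)/2\ge10p$. This is the possible host, and $\alpha$ is its lower index.

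\medskip\noindent
\textbf{Case 2:} $\nu_\gamma<b-Qp$. The anchors in $(b-20p,e+2p)$ form the \emph{cluster} of $a$. Its diameter lies between $p/3$ and $23p$. The two strips next to it have length at least $(Q-20)p$. The shorter one is the possible host, and $\alpha=\gamma+1$.

\medskip
By (B2), these pairs lie in $W_{j_a}$. Let $P=2^{\lfloor\log p\rfloor}$, and choose a multiple $y$ of $P/8$ in $[b+p/3,b+p/2]$. In both cases
\begin{equation}\label{alpha}
y-4QP\le\nu_\alpha(j_a)<y .
\end{equation}

\begin{Definition}
A \emph{cell} is the set of open slots with the same triple $(\alpha,P,y)$. Sort each cell by decreasing end. \emph{Trim} its shortest initial part of mass at least $\ell$, or the whole cell if its mass is smaller. A trimmed slot receives its possible host. For an untrimmed slot of the cell, the trimmed ones are its \emph{witnesses}.
\end{Definition}

Each cell has trimmed mass at most $\ell+1$.

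Reversing both the sequence and the direction of time preserves cuts, the monotonicity of anchors, (B1) and (B2). It exchanges the two ends of every slot. We apply the same trimming independently to this \emph{mirror image}, whose hosts get runways of their own. A slot trimmed twice uses either host. A slot is \emph{kept} if it is neither roomy nor trimmed at either end.

\subsection{Forbidden sets}
To split a list of slots into \emph{blocks of mass $c$} means to split it into consecutive parts with mass in $[c,c+1]$, except that the last part may be lighter.

\begin{Definition}
Let $a$ and $z$ be kept slots with the same top strip. Then $a$ is \emph{attached} to $z$ if $j_a<j_z$, $e_a>\beta_z$, and either $z$ is pinned or $b_z<\beta_a$.

Let $B$ be a set of kept slots with top strip $s$. Its \emph{hull} consists of the kept slots with top strip $s$ whose aircraft lies between the first and last aircraft of $B$, inclusive, and whose end is at least $\min_{a\in B}e_a$.
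\end{Definition}

Put $k=C\ell$ for a sufficiently large absolute integer constant $C$. In each band we forbid the following sets.
\begin{itemize}
\item[(F1)] For each host and epoch, sort the hosted slots by decreasing length and form blocks of mass $1$. Forbid any $16$ slots of one block.
\item[(F2)] For each strip $s$, take the kept slots containing both $\nu_s$ and $\nu_{s+1}$, sort them by aircraft, and form blocks of mass $\ell$. Forbid any $k$ slots of one block.
\item[(F3)] Forbid $B\cup\{z\}$ whenever $B$ consists of $k$ slots attached to $z$ and its hull has mass at most $\ell$. Do the same in the mirror image.
\end{itemize}

\begin{algorithm}\caption{Rounding a Fractional Schedule}\label{round}
\begin{algorithmic}[1]
\STATE Schedule the tight aircraft by Lemma~\ref{tight}.
\STATE Compute the bands, hosts and forbidden sets for the loose aircraft.
\STATE Select one slot for each loose aircraft by Lemma~\ref{select}.
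\FOR{each band}
\STATE Move the selected hosted slots into the homes of their hosts (Lemma~\ref{hosts}).
\STATE Split the selected kept slots into the least number of plans.
\ENDFOR
\RETURN the resulting schedule, with all times rounded down.
\end{algorithmic}
\end{algorithm}

\section{Proof of the Runway Bound}
\begin{theorem}\label{rounding}
For separable separation times, Algorithm~\ref{round} turns a fractional schedule of width $m$ into a schedule on $O(m\log^*m)$ runways.
\end{theorem}

The proof consists of three lemmas about a single band, with the parameters of Equation~\eqref{par}.

\begin{lemma}\label{load}
Every slot has load at most $1/2$.
\end{lemma}
\begin{proof}
In a set of mass $\mu$, the products of the masses over all subsets of size $n$ sum to at most $\mu^n/n!$. So (F1) contributes at most $2^{31}/15!<1/8$. A slot lies in at most $32K$ blocks of (F2). They contribute at most $32M\,2^k(2\ell)^{k-1}/(k-1)!$, which is below $1/8$ for large $C$.

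For (F3), fix a top strip $s$. The slots attached to a given $z$ all contain a generic point just above $\beta_z$. That point lies in strip $s$ at each of their aircraft. By (B1) they have mass at most $\Delta\le M$.

Conversely, we claim that the slots $z$ to which a given $a$ is attached have mass $O(M^3)$. Those that are not pinned contain $\beta_a$, and so have mass at most $M$. For the pinned ones, take a generic $y$ just below $e_a$. It lies in strip $s$ at every such $j_z$. By the definition of pinned, there is an index $r$ with
\[
p_z\le\nu_r(j_z)-y\le(Q+1)p_z,\qquad 0<y-\beta_z<2p_z .
\]
Fix $r$, and let $p_0$ be the length of the first such $z$ in the sequence. Anchors only move up. Hence every such $z$ has $p_z\ge p_0/(Q+1)$ and $\beta_z\in[y-2p_0,y]$. Since $z$ contains $[\beta_z-p_z/2,\beta_z]$, it contains a multiple of $p_0/(2Q+2)$ in $[y-3p_0,y]$. There are $O(Q)$ such points, each in mass at most $M$. Summing over $r$ gives $O(KQM)=O(M^3)$, as claimed.

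Describe a forbidden set containing a given slot by $z$, by three members of $B$ that determine its hull, and by the other members of $B$. The latter lie in a hull of mass at most $\ell$. The given slot can play any of these roles, so the contribution is at most
\[
O(M^6)\,2^{k+1}\left(\frac{\ell^{k-4}}{(k-4)!}+\frac{\ell^{k-3}}{(k-3)!}\right).
\]
As $M=2^\ell$ and $k=C\ell$, this is below $1/8$ for large $C$. The same holds for the mirror image.
\end{proof}

\begin{lemma}\label{hosts}
If no forbidden set is selected, the aircraft of the selected hosted slots can be scheduled on $O(M+K\ell^3)$ runways.
\end{lemma}
\begin{proof}
Call $\sum x_ap_a$ the \emph{volume} of a set of slots. Suppose that, in each epoch of a pair, the slots it hosts have volume at most $V$ times the width $w$ of the epoch. We first show that $O(V+1)$ runways suffice for this pair.

Each hosted slot has length at most $(5w/4)/10=w/8$. In every block of (F1) after the first, each length is at most the volume of the preceding block. So the selected slots have total length at most $15(w/8+Vw)$. They fit greedily into $O(V+1)$ bins of length $w/8$. Give each runway one bin per epoch, and land its aircraft inside the home, in sequence order. The home lies in $W_j$ for each of them, and successive homes are increasing. The schedule is therefore feasible. It remains to bound the volumes.

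\medskip\noindent
\textbf{Roomy slots.} During an epoch the gap stays within an interval of length $5w/4$. At least a third of each slot lies in the gap. Integrating (B1) gives volume at most $4\Delta w$. The $K$ gaps thus need $O(M)$ runways.

\medskip\noindent
\textbf{Trimmed slots of Case 1.} The host determines $\alpha$. The distance between its anchors lies in $[10p,(Q+1)p]$, so only $O(\ell)$ values of $P$ occur in an epoch. The point $y$ is within $O(w)$ of the home, so it takes $O(w/P)$ values for each $P$. A cell contributes volume $O(\ell P)$. Hence $V=O(\ell^2)$. There are $O(K\ell)$ pairs whose index difference is a power of two, which gives $O(K\ell^3)$ runways.

\medskip\noindent
\textbf{Trimmed slots of Case 2.} Fix a host strip and an epoch of width $w$. Its slots have $p\le2w/Q$, so their clusters have diameter at most $46w/Q<w/2$. Both strips next to such a cluster have length at least $3w/4$.

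Consider the slots whose cluster is below the host. The top anchor of the cluster is fixed, and it moves by at most $w/4$. An anchor that once belongs to the cluster therefore stays within less than $3w/4$ of it, and belongs to all later clusters. So the cluster can only grow. In the same way, a cluster above the host can only shrink. For each side, the slots thus fall into $O(K)$ disjoint intervals of aircraft, or \emph{periods}, with one cluster per period. We let each period begin and end at one of its slots.

Divide a period into epochs for the two extreme anchors of its cluster, starting at its first aircraft. In such an epoch, of width $w'$, every slot has $P=\Theta(w')$, has $y$ within $O(w')$ of the home, and has the same $\alpha$. So there are $O(1)$ cells, with trimmed volume $O(\ell w')$. Each of these epochs except the last advances the midpoint of the cluster by at least $w'/8$. The last has $w'=O(w/Q)$. At both ends of the period, that midpoint is within $O(w/Q)$ of the adjacent anchor of the host.

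Summing over all periods gives $\sum w'=O(w+Kw/Q)=O(w)$. Hence $V=O(\ell)$, and these hosts need $O(K\ell)$ runways. The mirror image satisfies the same bounds.
\end{proof}

\begin{lemma}\label{kept}
If no forbidden set is selected, every cut meets $O(M+K\ell^2)$ selected kept slots.
\end{lemma}
\begin{proof}
Fix a cut $\varphi$. Let $J_s$ be the set of aircraft $j$ at which $\varphi(j)$ lies in strip $s$. The cut descends and the anchors ascend. So the non-empty $J_s$ are intervals, occurring in decreasing order of $s$. Put $\theta_s=\varphi(\max J_s)$. Then
\[
\nu_s(j)<\theta_s\le\varphi(j)<\nu_{s+1}(j)\qquad(j\in J_s).
\]
Let $X_s$ be the set of all slots of the band that contain $\theta_s$ and have their aircraft in $J_s$. By (B1), it has mass at most $\Delta$.

A non-roomy slot met in strip $s$ contains $\nu_s$ or $\nu_{s+1}$. In the first case it belongs to $X_s$, and the second case is the mirror image. Hence
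\begin{equation}\label{mass}
\text{the non-roomy slots met by $\varphi$ have mass at most $64M$.}
\end{equation}

The slots met in strip $s$ that contain both its anchors are consecutive in the list of (F2), and belong to $X_s$. At most $k(\Delta/\ell+2)$ of them are selected. Over all strips this gives $O(M+K\ell)$. Every other kept slot is met in its top strip, or in its top strip of the mirror image. By symmetry it suffices to count the first kind.

\medskip\noindent
\textbf{Step 1: groups.} Take the selected kept slots that have top strip $s$ and are met in it. Each has $\beta_a<\theta_s<e_a$. Let $z_1$ be the last of them in the sequence, and remove it together with those attached to it. Let $z_2$ be the last remaining one, and continue. This gives groups with \emph{leaders} $z_1,\dots,z_n$, where $n=n_s$. Bases are non-decreasing along the sequence, so the groups are consecutive. Only $z_n$ can be pinned, and $\beta_{z_{i+1}}\le b_{z_i}$.

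Divide each group, without its leader, into consecutive $k$-tuples and a remainder. By (F3), every tuple has a hull of mass greater than $\ell$. These hulls are disjoint subsets of $X_s$. So the groups contain at most $k\Delta/\ell+kn_s$ slots. It now suffices to prove
\begin{equation}\label{leaders}
\sum_s n_s=O(M/\ell+K\ell).
\end{equation}

\noindent
\textbf{Step 2: lengths of leaders.} A base lies in the last third of its slot, so for $i<n$
\begin{equation}\label{double}
\tfrac13p_{z_{i+1}}>\theta_s-\beta_{z_{i+1}}\ge\theta_s-b_{z_i}>\tfrac23p_{z_i}.
\end{equation}
Thus the lengths more than double, and $(\nu_{s+1}(j_{z_i})-\theta_s)/p_{z_i}$ at least halves as $i$ increases by one. For a plain leader this ratio lies in $(1,Q+1)$. So each strip has $O(\ell)$ plain leaders.

Call $z_i$ \emph{fresh} if it is open and $i\le n-1-\log(8Q)$. All but $O(\ell)$ leaders of a strip are fresh, so we only need to count these. Let $z$ be fresh, with cell $(\alpha,P,y)$. By~\eqref{double}, $\theta_s-\beta_{z_n}>5Qp_z$. Since $y>\theta_s-p_z$, the aircraft $j^*=j_{z_n}\in J_s$ satisfies
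\begin{equation}\label{fresh}
j^*<j_z,\qquad \nu_s(j^*)<y-4QP,\qquad \nu_s(j_z)>y .
\end{equation}
By~\eqref{alpha} we have $\alpha<s$, so $\nu_\alpha(j^*)<y-4QP$ as well. Using~\eqref{alpha} again, \emph{every slot in the cell of $z$ has its aircraft after $j^*$}.

It follows that fresh leaders have distinct cells. In the same strip they have different values of $P$. In different strips, the earlier leader precedes the whole cell of the later one.

\medskip\noindent
\textbf{Step 3: leaders paid for by witnesses.} The witnesses of a fresh leader $z$ have mass at least $\ell$. Each witness $a$ contains $[y,\theta_s]$, because it contains $y$ and $e_a\ge e_z$. By Step 2, $j_a$ lies in $J_s$ or after it. In the first case $a\in X_s$. In the second case the cut meets $a$, unless $\varphi(j_a)<y$.

Call $z$ \emph{paid} if it has no witness with $\varphi(j_a)<y$. Different fresh leaders have disjoint sets of witnesses. By~\eqref{mass} and the bound on the sets $X_s$, there are $O(M/\ell)$ paid leaders.

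\medskip\noindent
\textbf{Step 4: the remaining leaders.} Let $z$ be fresh, with a witness $a$ such that $\varphi(j_a)<y$. Then $j_a>j_z$. By~\eqref{alpha}, the anchor $\nu_\alpha$ stays in $[y-4QP,y)$ from $j_z$ to $j_a$.

No later fresh leader $z'$ has the same pair $(P,y)$. Such a leader would belong to a strip $s'<s$. It would be met above $y$, so $j_{z'}<j_a$. By~\eqref{fresh}, the anchor $\nu_{s'}$ would move from below $y-4QP$ to above $y$ between $j_z$ and $j_a$. It would thus pass $\nu_\alpha$, which is impossible. So it suffices to count the pairs $(P,y)$.

Put $\tau_r=\max_j\min\{\nu_r(j),\varphi(j)\}$. Monotonicity gives, for every $j$,
\begin{equation}\label{tau}
\min\{\nu_r(j),\varphi(j)\}\le\tau_r\le\max\{\nu_r(j),\varphi(j)\}.
\end{equation}
Applying this at $j_z$ and $j_a$ yields
\[
y-4QP\le\tau_\alpha<y,\qquad y+P/6\le\tau_s\le y+2P .
\]
The points $\tau_r$ bound at most $32K$ consecutive intervals. One of them overlaps $[y,y+P/8]$ in length at least $P/(256K)$. It lies in $[\tau_\alpha,\tau_s]$, so its length is at most $5QP$ and its upper end is in $[y,y+2P]$. This interval leaves $O(\ell)$ choices for $P$, and then $O(1)$ choices for $y$. Hence there are $O(K\ell)$ remaining leaders, which proves~\eqref{leaders}.
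\end{proof}

\begin{proof}[Proof of Theorem~\ref{rounding}]
Each remaining slot of a loose aircraft belongs to exactly one band. So Lemma~\ref{load} allows us to apply Lemma~\ref{select} to all bands at once. By Lemmas~\ref{cut}, \ref{hosts} and~\ref{kept}, a band needs $O(M+K\ell^3)=O(M)$ runways. A level has at most $\Delta_0/M$ bands and therefore needs $O(m)$ runways. The $D$ levels and the tight aircraft together need $O(mD)=O(m\log^*m)$.
\end{proof}

\section{Penalties and General Separation Times}
We now compute a fractional schedule and preserve its penalty during rounding. The penalty of a fractional schedule is the weighted sum of the penalties of its plans. An aircraft covered with weight above $1$ can be removed from some plans, splitting at most one of them. This does not increase the penalty.

\begin{lemma}\label{lp}
If a schedule on $R$ runways exists, a fractional schedule of width $2R$ and penalty less than $Z_R+1/2$ can be found in polynomial time.
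\end{lemma}
\begin{proof}
Given prices $\xi_j\ge0$, let the \emph{profit} of a plan be $\sum(\xi_j-f_j(t_j))$ over its aircraft. We can find a plan with at least half the maximum profit as follows. Put $Y=\max_j\xi_j$; the case $Y=0$ is trivial. The maximum is at least $Y$, and aircraft with negative contribution can be omitted. Round each contribution down to a multiple of $Y/(2N)$, which loses at most $Y/2$. The times at which an aircraft earns at least a given amount form an interval. So a dynamic program can find, for each prefix of the sequence and each of the $O(N^2)$ rounded profits, the earliest end of a plan earning it.

For an integer $V\ge0$, apply the ellipsoid method~\cite{gls} to the system
\[
\xi,\zeta\ge0,\qquad \sum_j\xi_j-2R\zeta\ge V+\tfrac12,\qquad \text{every plan has profit at most }\zeta .
\]
Use the above routine for the last family of constraints, and give up if no violated constraint is found. In that event every plan has profit at most $2\zeta$. Summing over an optimal schedule gives $\sum_j\xi_j-2R\zeta\le Z_R$, so $V<Z_R$.

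If we never give up, the method ends with polynomially many plans whose constraints make the system infeasible. By linear programming duality, these plans have weights of sum at most $2R$ that cover every aircraft at penalty less than $V+1/2$. Bisection finds a successful $V\le Z_R$. Add the empty plan to make the width exactly $2R$.
\end{proof}

\begin{theorem}\label{main}
Suppose the separation times are separable and a schedule on $R$ runways exists. A randomized algorithm finds, in expected polynomial time, a schedule on $O(R\log^*R)$ runways with penalty at most $Z_R$.
\end{theorem}
\begin{proof}
Take the fractional schedule of Lemma~\ref{lp}. Let $c_j$ be the least value such that the slots of $j$ with penalty at most $c_j$ have mass at least $1/2$. Shrink the window of $j$ to the integer times with penalty at most $c_j$, which form an interval. Deleting the other slots and doubling the weights gives a fractional schedule of width $4R$. Theorem~\ref{rounding} gives a schedule in which each $j$ pays at most $c_j$.

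Next draw $4R$ plans independently from the original fractional schedule, in proportion to their weights, and give each a new runway. Let every aircraft keep only the cheapest of its available slots. Fix $c<c_j$, and let $q<1/2$ be the mass of the slots of $j$ with penalty at most $c$. The probability that $j$ pays more than $c$ is
\[
(1-q/(2R))^{4R}\le\exp(-2q)\le1-q .
\]
For $c\ge c_j$ this probability is zero. So the expected penalty is at most the fractional penalty, which is below $Z_R+1/2$.

The same formula gives the conditional expectation after any number of draws. We can therefore fix the plans one by one without increasing it. The final penalty is an integer, and so is at most $Z_R$. The run-time is treated in Lemma~\ref{time}.
\end{proof}

Trying $R=1,2,\dots$ until Lemma~\ref{lp} succeeds gives an $O(\log^*\mathrm{OPT})$-approximation for the least number of runways. With $v_j=0$, this is machine minimization with a fixed order and arbitrary release times and deadlines.

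We now drop separability. The aircraft have $\kappa$ \emph{classes} if $S_{i,j}$ depends only on the given classes of $i$ and $j$. Put $\rho=\max S_{i,j}/\min S_{i,j}$.

\begin{theorem}\label{general}
Let the separation times be arbitrary positive integers, and suppose a schedule on $R$ runways exists. A schedule on $O(\min\{\kappa,\rho\}R)$ runways with penalty at most $Z_R$ can be found in expected polynomial time.
\end{theorem}
\begin{proof}
First let all separations equal $p$. We show that width $m$ can then be rounded to $O(m)$ runways. Use Section~\ref{alg} with $D=1$ and $\Delta_1=1$. There is one band, with $\Delta=1$ and $K=M=O(m)$. Treat tight aircraft and roomy slots as before, and omit trimming, (F2) and (F3). Label each non-roomy slot by a point $y\in1/64+(p/2)\mathbb Z$ that it contains. For each label, sort its slots by aircraft, form blocks of mass $1$, and forbid any $16$ slots of one block. Lemma~\ref{select} applies.

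Fix a cut, and let $n_y$ count the indices $r$ with $|\tau_r-y|\le p$. Suppose the cut meets a selected slot with label $y$. That slot contains an anchor, so $n_y\ge1$ by~\eqref{tau}. Let $j\le j'$ be the first and last aircraft at which such a slot is met. By~\eqref{tau}, every anchor that passes $y$ between $j$ and $j'$ is counted in $n_y$. So (B1) bounds the mass with label $y$ in this range by $n_y+1$, and $O(n_y)$ of these slots are selected. Since $\sum_yn_y=O(K)$, Lemma~\ref{cut} gives $O(m)$ runways. The proof of Theorem~\ref{main} now gives penalty at most $Z_R$ on $O(R)$ runways.

With $\kappa$ classes, schedule each class on its own runways. The separation within a class is uniform, and the optimal penalties of the classes on $R$ runways sum to at most $Z_R$.

For the bound in terms of $\rho$, first lower every separation to $\min S_{i,j}$. This does not increase the optimum. Solve that instance, and deal the aircraft of each runway cyclically onto $\lceil\rho\rceil$ runways. Any two aircraft that still share a runway are at least $\max S_{i,j}$ apart.
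\end{proof}

\section{Algorithm Run-Time Complexity}
\begin{lemma}\label{time}
The algorithms of Theorems~\ref{main} and~\ref{general} run in expected time polynomial in the binary input length.
\end{lemma}
\begin{proof}
We may assume $R\le N$. Lemma~\ref{lp} produces polynomially many slots, with masses of polynomial length. Anchors, bands, cells, epochs and blocks are found by sorting and scanning. Selection takes $O(N)$ expected steps.

A selected set of type (F1) or (F2) is found by counting within blocks. For (F3), enumerate the selected $z$ and the at most three slots that determine a hull. If the hull has mass at most $\ell$, count its selected slots attached to $z$. Any $k$ of them form a forbidden set together with $z$, since their hull is contained in this one. Finally, a minimum chain decomposition is a bipartite matching problem.
\end{proof}

\section{Hardness Results}
Two standard reductions show why the guarantees take this form.

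\begin{proposition}\label{hard}
(a) For every even $R$ and separable separation times, it is NP-hard to distinguish instances feasible on $R$ runways from instances that need at least $3R/2$.

(b) For every $\varepsilon>0$ and arbitrary positive separation times, it is NP-hard to approximate the least number of runways within $N^{1-\varepsilon}$, even when $\kappa,\rho\le N$.
\end{proposition}
\begin{proof}
(a) Take a \textsc{Partition} instance $p_1,\dots,p_n$ with sum $2A$ and all $p_i\le A$. Put $S_{i,j}=p_i$, and give aircraft $i$ the window $[0,A-p_i]$. Two runways suffice exactly when a partition exists. Concatenate $R/2$ copies, placing each copy $2A$ time units earlier than the one before it. Aircraft from different copies cannot share a runway, so the numbers of runways add up.

(b) Given a graph on $\{1,\dots,N\}$, put $E_i=T_i=L_i=i$. Put $S_{i,j}=N$ for edges and $S_{i,j}=1$ otherwise. A set of aircraft can share a runway exactly when it is independent. The chromatic number is NP-hard to approximate within $N^{1-\varepsilon}$~\cite{zuck}.
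\end{proof}

\section{Conclusion}
For a given landing sequence and separable separation times, the optimal penalty on $R$ runways can be matched in expected polynomial time on $O(R\log^*R)$ runways. The factor does not depend on the number of aircraft or on the size of the data. For a fixed number of aircraft classes, or a bounded ratio of separations, it is a constant even without the triangle inequality. We have not determined whether a constant suffices for all separable instances. Separation requirements between different runways also remain outside our analysis.

\end{document}
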